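# The Price of Unknown Margins: Exact Limits for a Small Latent Eigenvalue in Nonparanormal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees for marginal-free nonlinear shrinkage (MENS) require the latent correlation spectrum to stay away from zero. We study the smallest eigenvalue $\lambda$ when this requirement is dropped. Let $p/n\to\gamma\in(0,\infty)$, let the eigenvector of $\lambda$ be delocalized, and let the other eigenvalues be bounded above and below. We prove that, with unknown margins, the local minimax mean squared error for $\lambda$ is at least
$$\frac{2+o(1)}{n}\Big(\lambda+\frac{\log\log n}{n}\Big)^2,$$
even when $\lambda$ is the only unknown parameter of the correlation matrix. With known margins the term $\log\log n/n$ is absent. No procedure can distinguish a singular matrix from one with $\lambda=o(n^{-3/2}\log\log n)$. If the correlation matrix also has bounded absolute row sums, a centered normal-scores statistic attains the bound in this one-parameter problem, constant included. It also attains the exact power envelope for testing singularity. If $\gamma<1$, the correlations are $O(1/p)$ and the other eigenvalues are $1+O(p^{-1/4})$, the same rate is attained without knowledge of the matrix or the eigenvector.

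## 1 Introduction

In a nonparanormal model, each observed coordinate is an unknown increasing function of a latent Gaussian coordinate. Karamikabir and Arashi (2026) estimate the latent correlation matrix $\Sigma$ by nonlinear shrinkage of the normal-scores matrix $\widehat S_n$. They conclude that, for $p$ proportional to $n$, ignorance of the margins costs nothing at first order. Their assumption (A2) keeps $\lambda_{\min}(\Sigma)$ above a positive constant.

### 1.1 The problem: ill-conditioned latent correlations

Minimum-variance allocation is governed by the bottom of the spectrum, and the empirical case for MENS rests partly on smallest eigenvalues and condition numbers. For Gaussian data with $\gamma<1$, these quantities need no lower spectral bound. The sample covariance is within constant factors of $\Sigma$ in the semidefinite order, however ill-conditioned $\Sigma$ is, and its rank reveals singularity without error. We ask how much of this survives when the margins are unknown. The lower bound of Karamikabir and Arashi does not address the question, because it uses Gaussian data only.

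### 1.2 Why unknown margins act as white noise

Here is the heuristic. A deformation of one margin along the $m$-th Hermite polynomial can be determined only up to a variance of about $1/(mn)$. About $\log n$ such modes matter. A diversified portfolio collects these uncertainties from all $p$ margins. Since $p\log n\gg n$, they fill all $n$ directions of the sample and resemble white noise of variance
$$\frac1n\sum_{m\le\log n}\frac1m\sim\frac{\log\log n}{n}.$$
The variance of white noise can be measured to relative accuracy $n^{-1/2}$, which suggests the scale $n^{-3/2}\log\log n$. The difficulty is that this noise is generated by the latent sample itself, and must be controlled to that same relative accuracy.

### 1.3 Contributions

All results concern $p/n\to\gamma$ and one small eigenvalue, whose eigenvector is delocalized, below a well-conditioned bulk.

Theorem 1 gives the lower bound. It covers all procedures, whether or not they use ranks, and its least favourable margins are smooth and uniformly close to the identity. As a consequence, ratio-consistent estimation of $\lambda_{\min}(\Sigma)$ is impossible once the constant in (A2) is lowered to order $n^{-3/2}\log\log n$.

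Theorem 2 shows that the bound is exact, and finds the power envelope, when the matrix has bounded absolute row sums and is known apart from $\lambda$.

Theorem 3 attains the same rate with an unknown eigenvector, for $\gamma<1$, weak correlations and a nearly identity bulk.

### 1.4 Related work and organization

For fixed dimension and fixed nonsingular $\Sigma$, unknown margins cost no more than unknown variances (Klaassen and Wellner, 1997; Hoff, Niu and Wellner, 2014). The closest lower bound known to us is that of Singh and Póczos (2017, Proposition 15). They show, for $p=2$ and fixed $n$, that rank estimators of mutual information have unbounded risk as the correlation tends to one.

The iterated logarithm is classical for one Gaussian sample (de Wet and Venter, 1972; Bickel and van Zwet, 1978; Bobkov and Ledoux, 2019). The Hermite modes above go back to de Wet and Venter, and the exact mean to Berthet and Fort (2020). Zhao (2026) identifies an entrywise bias of order $\log\log n/n$ in normal-scores correlations. The Lipschitz coupling and the regression of cross terms used below also appear there. Zhao's bound for quadratic forms has error $\sqrt{\log p/n}\,\|v\|_1$, which does not vanish for a diversified $v$ in our regime. Our proofs use none of the results of Karamikabir and Arashi.

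Section 2 gives the model and the constructions, Section 3 the theorems and proofs, and Section 4 two conjectures.

**Notation.** Throughout,
$$L=\log\log n,\qquad \ell=L/n,\qquad \Pi=I_n-\mathbf 1\mathbf 1^\top/n .$$
We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, $\|\cdot\|$ for the operator norm, and $\|F\|_q=(\mathbb E|F|^q)^{1/q}$ for random $F$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(n^{-k})$ for every $k$. Constants and $o(1)$ terms are uniform under the stated assumptions.

## 2 The Model, the Least Favourable Margins and the Estimators

The latent $n\times p$ matrix has independent $N(0,\Sigma)$ rows, where the correlation matrix $\Sigma$ may be singular. The observed matrix $X$ results from applying an unknown strictly increasing function $f_j$ to column $j$. With $R_{ij}$ the rank of $x_{ij}$ in its column, put $\hat z_{ij}=\Phi^{-1}(R_{ij}/(n+1))$ and $\widehat S_n=\widehat Z^\top\widehat Z/n$.

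### 2.1 Assumptions

Fix $0<a\le1\le b$ and $C_0\ge2$.

- **(B1)** $p/n\to\gamma\in(0,\infty)$.
- **(B2)** The correlation matrix $\Sigma_0$ has a unit null vector $v$ with $\|v\|_\infty\le C_0p^{-1/2}$. Its other $p-1$ eigenvalues lie in $[a,b]$.
- **(B3)** $\max_j\sum_k|\Sigma_{0,jk}|\le C_0$.

The equicorrelation matrix $\frac p{p-1}(I-\mathbf 1\mathbf 1^\top/p)$ satisfies (B2) and (B3). So does the correlation matrix of a stationary Gaussian AR(1) vector conditioned to have sum zero.

For $0\le\epsilon\le a$, let $\Gamma_\epsilon=\Sigma_0+\epsilon vv^\top$. Let $\Sigma_\epsilon$ be the associated correlation matrix and $\lambda_\epsilon=\lambda_{\min}(\Sigma_\epsilon)$. The diagonal rescaling is $I+O(\epsilon/p)$ and $\Gamma_\epsilon v=\epsilon v$, so
$$\begin{gathered}\lambda_\epsilon=\epsilon+O(\epsilon^2/p),\qquad v^\top\Sigma_\epsilon v=\epsilon+O(\epsilon^2/p),\\ \|\Sigma_\epsilon v\|_\infty\le C\epsilon/\sqrt p,\qquad \max_{j,k}|\Sigma_{\epsilon,jk}-\Sigma_{0,jk}|\le C\epsilon/p.\end{gathered}\tag{1}$$
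Also $\|\Sigma_\epsilon\|\le b$. Since $\Sigma_0\succeq a(I-vv^\top)$, every principal submatrix of $\Sigma_\epsilon$ of order at most four is $\succeq(a/2)I$ for large $n$.

**Remark (Delocalization is needed).** If $v$ has only two nonzero entries, the two corresponding columns are perfectly monotonically related under $\Sigma_0$. Under $\Sigma_\epsilon$, each of $\lfloor n/2\rfloor$ disjoint pairs of rows violates this relation with probability of order $\sqrt\epsilon$. Every $\epsilon\gg n^{-2}$ is then detectable.

### 2.2 The least favourable margins

Let $H_m$ be the orthonormal Hermite polynomials and $M=\lfloor\log n/L\rfloor$. Let $\chi$ be a smooth $[0,1]$-valued function that equals one on $|x|\le4\sqrt M$ and zero on $|x|\ge4\sqrt M+1$, with two uniformly bounded derivatives. Define $\varphi=(\varphi_0,\dots,\varphi_M)^\top$ by
$$\varphi_0=\sqrt a,\qquad \varphi_m=\frac{\chi H_m}{\sqrt{m+1/a}}\quad(1\le m\le M).$$
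Cramér's bound $|H_m(x)|\le2e^{x^2/4}$ and the identity $H_m'=\sqrt mH_{m-1}$ give
$$K:=1+\sup_x\big(|\varphi|+|\varphi'|+|\varphi''|\big)=e^{O(M)}=n^{o(1)}.$$
Under the standard normal law, $\|H_m\|_4\le3^{m/2}$, and hence $\|H_m1_{|x|>4\sqrt M}\|_2\le2e^{-M}$ for $m\le M$. Therefore
$$\big\|a^{-1}\mathbb E\varphi\varphi^\top+\mathbb E\varphi'\varphi'^\top-I\big\|\to0,\qquad \sum_{m\ge1}\mathbb E\varphi_m^2\sim L,\qquad \sum_{m\ge1}(\mathbb E\varphi_m)^2\to0.\tag{2}$$

Let the variables $n^{1/4}\xi_{jm}$ be independent, with density proportional to $\exp\{-1/(1-t^2)\}$ on $(-1,1)$. Put
$$t_j(x)=x+\xi_j^\top\varphi(x).$$
Then $t_j'=1+O(n^{-1/5})$, so $t_j$ is an increasing diffeomorphism. Draw $Y$ independently of $\xi$, with independent $N(0,\Gamma_\epsilon)$ rows, and set $x_{ij}=t_j^{-1}(y_{ij})$. Denote the law of $X$ by $\mathbb P_\epsilon$. It is a mixture of nonparanormal laws, all with latent correlation $\Sigma_\epsilon$.

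### 2.3 The estimators

When $\Sigma_0$ is known, we use
$$\hat\lambda=v^\top\widehat S_nv-\mathbb E_{\Sigma_0}\big[v^\top\widehat S_nv\big].\tag{3}$$
The centering constant does not depend on the margins.

For the general case, let $\hat z(y)$ be the vector of normal scores of $y\sim N(0,I_n)$, and define
$$\kappa=\frac{\mathbb E\langle\hat z,y\rangle}{n-1},\qquad d(y)=\frac{\hat z(y)}\kappa-\Pi y,\qquad \nu=\frac{\mathbb E|d|^2}{n-1},\qquad S^\circ=\frac{\widehat Z^\top\widehat Z}{(n-1)\kappa^2}-\nu I .$$
Suppose $\gamma<1$. Split the rows into one part of size $\lfloor(1+\gamma)n/2\rfloor$ and three further parts of nearly equal size. Compute $S^\circ_0,\dots,S_3^\circ$ separately on the four parts, each with its own ranks, $\kappa$ and $\nu$. Let $w$ be a bottom unit eigenvector of $S^\circ_0$, and put
$$w_s=(I-S^\circ_s)w\quad(s=1,2),\qquad \tilde\lambda=\frac{w_1^\top S_3^\circ w_2}{w_1^\top w_2},\tag{4}$$
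with $\tilde\lambda=0$ if the denominator vanishes.

## 3 Theoretical Results

### 3.1 Required lemmas

Besides standard Gaussian tools, we use two published results.

- **(F1)** (Berthet and Fort, 2020, Theorem 1.) The empirical law $F_n$ of a standard normal sample satisfies $n\,\mathbb EW_2^2(F_n,\Phi)\sim L$, where $W_2$ is the quadratic Wasserstein distance.
- **(F2)** (Chen, Dafnis and Paouris, 2015, Theorem 1.) If $z_1,\dots,z_r$ are jointly Gaussian standard vectors with joint covariance $\preceq bI$, then $\mathbb E\prod_sF_s(z_s)\le\prod_s\|F_s(z_s)\|_b$ for nonnegative $F_s$.

The first lemma describes the noise that ranking adds to one column. For standard Gaussian vectors $y,y'$ with $\mathbb Eyy'^\top=\rho I$, put
$$r_k(\rho)=\mathbb E\langle d(y),d(y')\rangle^k,\qquad k=1,2.$$

**Lemma 1.**

1. *$\kappa=1+O(\log n/n)$ and $\nu\sim\ell$. Moreover $\|d\|_q\le C_q\sqrt L$, $\operatorname{Var}|d|^2\le CL$ and $\mathbb E\langle y,d\rangle^2\le Cn$.*
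2. *The function $d$ is odd, $\mathbb E\,d(y)y^\top=0$, and $\mathbb E\,d(y)d(y')^\top=r_1(\rho)\Pi/(n-1)$. Both $r_1$ and $r_2$ are power series with nonnegative coefficients. The first has only odd powers of degree at least three, and the second only even powers.*
3. *For fixed $\theta\in(0,1)$, $r_2(\theta)=o(L^2)$ and $r_1(\theta)=o(L)$.*

*Proof.* We begin with part 2. By exchangeability and $\mathbf 1^\top\hat z=\mathbf 1^\top d=0$, both $\mathbb E\hat zy^\top$ and $\mathbb E\,d(y)d(y')^\top$ are multiples of $\Pi$. Taking traces identifies the multiples. The scores are symmetric, so $d$ is odd. Mehler's formula, applied to $d$ and to $dd^\top$, gives the power series.

For part 1, let $G_n$ be the uniform law on the $n$ scores. We have $|\Phi^{-1}(t)-\Phi^{-1}(t')|\le C|\log(t/t')|$ for $t,t'\le2/3$. The $k$-th quantile cell from either end therefore contributes $O(1/(nk^2))$ to $W_2^2(G_n,\Phi)$, and so $W_2(G_n,\Phi)\le C/\sqrt n$. As $|\hat z-y|=\sqrt n\,W_2(F_n,G_n)$, (F1) gives $\mathbb E|\hat z-y|^2\sim L$.

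Comparison of a sum with an integral gives $|\hat z|^2=n+O(\log n)$. The estimate for $\kappa$ follows from $2\langle\hat z,y\rangle=|\hat z|^2+|y|^2-|\hat z-y|^2$.

Next, $|\hat z-y|$ is 1-Lipschitz in $y$, and $d-(\hat z-y)=(\kappa^{-1}-1)\hat z+(I-\Pi)y$ has bounded moments. By Gaussian concentration, $|d|-\|\hat z-y\|_2$ is bounded in every $L^q$. This proves the claims on $\nu$, $\|d\|_q$ and $\operatorname{Var}|d|^2$. Finally, $\langle y,d\rangle=\langle y,\hat z\rangle/\kappa-|\Pi y|^2$ is centered, and its first term is $C\sqrt n$-Lipschitz. Both terms have variance $O(n)$.

For part 3, note that $\mathbb EW_1(F_n,\Phi)\le n^{-1/2}\int\sqrt{\Phi(1-\Phi)}$. Each coordinate of $d$ thus satisfies $\|d_i\|_1\le C/\sqrt n=o(\sqrt\ell)$, while $\|d_i\|_2\sim\sqrt\ell$. Interpolation gives $\|d_i\|_{1+\theta}=o(\sqrt\ell)$. By (F2) with $b=1+\theta$,
$$\mathbb E|\langle d(y),d(y')\rangle|\le n\|d_1\|_{1+\theta}^2=o(L).$$
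The $L^4$ norm of this inner product is $O(L)$, so its $L^2$ norm is $o(L)$. ∎

The second lemma controls dependence between columns. For centered random vectors $u_1,\dots,u_4\in\mathbb R^n$, define the contracted fourth cumulant
$$\begin{aligned}\mathcal K(u_1,u_2,u_3,u_4)={}&\operatorname{Cov}\big(\langle u_1,u_2\rangle,\langle u_3,u_4\rangle\big)\\&-\langle\mathbb Eu_1u_3^\top,\mathbb Eu_2u_4^\top\rangle-\langle\mathbb Eu_1u_4^\top,\mathbb Eu_2u_3^\top\rangle .\end{aligned}$$
It is multilinear, and it vanishes when its arguments split into two independent groups. For a correlation matrix $R$, let $\mathcal T(R)$ be the sum, over spanning trees on its index set, of the product of $|R_{st}|$ along the edges. For a single index, $\mathcal T=1$.

**Lemma 2.** *Let $z_1,\dots,z_r$, $r\le4$, be jointly Gaussian vectors with $\mathbb Ez_sz_t^\top=R_{st}I_n$, where $R\succeq cI$ is a correlation matrix. Let each $u_k$ be a centered function of one $z_s$, with every $z_s$ used. Then*
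$$|\mathcal K(u_1,\dots,u_4)|\le C_c\,\mathcal T(R)\prod_k\|u_k\|_{16}.$$
*If $u_k=d(z_s)$ and no other argument uses $z_s$, the factor $\|u_k\|_{16}$ can be replaced by $o(\sqrt L)$.*

*Proof.* Regard $\mathcal K$ as a function of the off-diagonal entries of $R$ on the set $R\succeq(c/2)I$. Each moment in its definition is the expectation of a contraction of tensors $F_s(z_s)$. Here $F_s$ is the product of the arguments attached to $z_s$, with inner products inside one column taken first.

Write $z_s=z_s'+\eta g_s$, where $\eta^2=c/4$ and the $g_s$ are independent standard vectors. Put $\widetilde F_s(z')=\mathbb E_gF_s(z'+\eta g)$. Bessel's inequality gives
$$|\nabla^k\widetilde F_s(z')|^2\le k!\,\eta^{-2k}\,\mathbb E_g|F_s(z'+\eta g)|^2.$$
By Gaussian integration by parts (Price, 1958), differentiation in $R_{st}$ inserts $\nabla_{z'_s}\cdot\nabla_{z'_t}$ under the expectation. Contractions between different tensors are bounded by the product of their Hilbert–Schmidt norms. By Hölder's inequality, every derivative of $\mathcal K$ of order at most six is therefore bounded by $C_c\prod_k\|u_k\|_{16}$.

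Call an edge $st$ small if $|R_{st}|\le c/8$. Shrinking small entries toward zero preserves $R\succeq(c/2)I$. For a set $E$ of small edges, let $\mathcal K_E$ be the value of $\mathcal K$ when all other small entries are set to zero. Möbius inversion gives
$$\mathcal K=\sum_E\Delta_E,\qquad \Delta_E=\sum_{E'\subset E}(-1)^{|E\setminus E'|}\mathcal K_{E'},\qquad |\Delta_E|\le C_c\prod_{st\in E}|R_{st}|\prod_k\|u_k\|_{16}.$$
By independence, $\Delta_E=0$ unless $E$ and the large edges together form a connected graph. In that case $\prod_{E}|R_{st}|\le C_c\mathcal T(R)$. This proves the first claim.

For the second, write $z_s=\theta z_s''+\sqrt{1-\theta^2}\,g$ with $1-\theta^2=c/2$ and $g$ independent of $z_s''$ and the other columns. The new correlation matrix is $\succeq(c/2)I$, and its tree sum is at most $C_c\mathcal T(R)$. By linearity we may replace $d(z_s)$ by $\bar d=\mathbb E_gd(z_s)$. Lemma 1 gives $\|\bar d\|_2^2=r_1(\theta^2)=o(L)$ and $\|\bar d\|_{32}\le C\sqrt L$. Hence $\|\bar d\|_{16}=o(\sqrt L)$. ∎

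The third lemma says that the random margins can move the portfolio returns in every direction of $\mathbb R^n$. Let $\Psi$ be the $n\times p(M+1)$ matrix with entries $\Psi_{i,(j,m)}=v_j\varphi_m(x_{ij})$.

**Lemma 3.** *Assume (B1)–(B2) and fix $\delta\in(0,1/10)$. Let $\mathcal G$ be the set of $X$ for which*
$$\Psi\Psi^\top\succeq(1-\delta)L\,I_n\quad\text{and}\quad\frac1n\sum_i\big(a^{-1}\varphi\varphi^\top+\varphi'\varphi'^\top\big)(x_{ij})\preceq(1+\delta)I\ \text{ for all }j.$$
*Then $X\in\mathcal G$ w.o.p. under $\mathbb P_\epsilon$, uniformly in $\epsilon\in[0,a]$.*

The last lemma is needed only for Theorem 3. Write $Q(x)=x^\top\Sigma x+\ell|x|^2$.

**Lemma 4.** *Assume (B1) and $|\Sigma_{jk}|\le C_0/p$ for $j\ne k$. Then $\|\mathbb ES^\circ-\Sigma\|\le C\ell p^{-2}$, and for all $x,w\in\mathbb R^p$,*
$$\operatorname{Var}(x^\top S^\circ w)\le C\,Q(x)Q(w)/n .$$

Lemmas 3 and 4 are proved in Section 3.5.

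### 3.2 Theorem 1: the information bound

**Theorem 1.** *Assume (B1)–(B2).*

1. *For every fixed $k$, uniformly in $\epsilon\in[n^{-k},a]$, the Fisher information of the family $\mathbb P_\epsilon$ satisfies*
$$I(\epsilon)\le(1+o(1))\,\frac{n}{2(\epsilon+\ell)^2}.$$
2. *Uniformly in $0\le\epsilon\le\epsilon'\le a$,*
$$\mathrm{TV}(\mathbb P_\epsilon,\mathbb P_{\epsilon'})\le\sqrt n\,\frac{\epsilon'-\epsilon}{\epsilon+\ell}+o(1).$$
3. *For any $\epsilon_n\in[0,a/2]$, let $J_n=[\epsilon_n,\epsilon_n+n^{-1/4}(\epsilon_n+\ell)]$. Then*
$$\liminf_n\ \inf_{T}\ \sup_{\epsilon\in J_n}\ \sup_{f_1,\dots,f_p}\ \frac{n\,\mathbb E(T-\lambda_\epsilon)^2}{2(\epsilon_n+\ell)^2}\ \ge1,$$
*where $T$ ranges over all measurable functions of $X$.*

*Proof.* **Stage A: absorbing a shift into the margins.** View $Y=(t_j(x_{ij}))$ as an affine function of $\xi$ for fixed $X$. Then $u:=Yv=Xv+\Psi\xi$. The joint density of $(X,\xi)$ is $\phi_\epsilon(u)\,q(X,\xi)$, where $\phi_\epsilon$ is the $N(0,\epsilon I_n)$ density and
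$$\begin{aligned}\log q&=\text{const}-\tfrac12\operatorname{tr}(Y\Sigma_0^+Y^\top)+\sum_jV_j(\xi_j),\\ V_j&=\sum_i\log t_j'(x_{ij})-\sum_m\frac1{1-\sqrt n\,\xi_{jm}^2}.\end{aligned}$$
Here $\Sigma_0^+$ is the pseudoinverse. The factor $q$ does not depend on $\epsilon$, and it is smooth and compactly supported in $\xi$.

For $\alpha\in\mathbb R^n$, put $\varrho(X;\alpha)=\int\phi_\epsilon(u-\alpha)\,q\,d\xi$. This is the density of $X$ when $Y$ has mean $\alpha v^\top$. Consequently
$$\partial_\epsilon\varrho=\tfrac12\Delta_\alpha\varrho,\qquad\int\Delta_\alpha\varrho\,dX=\int\Delta_\alpha^2\varrho\,dX=0.\tag{5}$$

On $\mathcal G$, let $B=\Psi^\top(\Psi\Psi^\top)^{-1}$ and $\beta=\ell/(\epsilon+\ell)$. Off $\mathcal G$, let $B=0$ and $\beta=0$. Both depend on the data only through $X$. The substitution $\xi\mapsto\xi+\beta B\alpha$ gives $\varrho=\int e^{g(\alpha)}d\xi$, where
$$g(\alpha)=\log\phi_\epsilon\big(u-(1-\beta)\alpha\big)+\log q(X,\xi+\beta B\alpha).$$
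All derivatives of $g$ below are in $\alpha$, at $\alpha=0$. Put $F=e^{-g}\Delta e^g=|\nabla g|^2+\Delta g$. By (5), the score for $\epsilon$ is $\frac12\mathbb E[F\mid X]$. Hence
$$I(\epsilon)\le\tfrac14\mathbb EF^2 .$$

**Stage B: an identity for $\mathbb EF^2$.** For $\epsilon\ge n^{-k}$, every fixed moment of the first four derivatives of $g$ is bounded by a power of $n$. Indeed, $Y$ is Gaussian, $\|B\|\le1$, $t_j'\ge1/2$, and $(1-\sqrt n\,\xi_{jm}^2)^{-1}$ has exponential tails. Fubini's theorem and (5) now give $\mathbb EF=0$ and $\mathbb E[e^{-g}\Delta^2e^g]=0$.

We have $e^{-g}\Delta^2e^g=F^2+2\nabla g\cdot\nabla F+\Delta F$. With $A=-\nabla^2g$, the two identities become
$$\begin{aligned}\mathbb E|\nabla g|^2&=\mathbb E\operatorname{tr}A,\\ \mathbb EF^2&=\mathbb E\big[4\nabla g^\top A\nabla g-2|A|^2-4\nabla g\cdot\nabla\Delta g-\Delta^2g\big].\end{aligned}\tag{6}$$
These identities spare us from differentiating the random inverse $B$.

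**Stage C: bounding the derivatives.** Let $\mathcal E$ be the event that $X\in\mathcal G$ and $1-\sqrt n\,\xi_{jm}^2\ge(\log n)^{-2}$ for all $j,m$. It holds w.o.p. By the moment bounds in Stage B, its complement contributes less than any power of $1/n$ to (6).

Work on $\mathcal E$. For a direction $\zeta$ in $\xi$-space, the bound $\Sigma_0^+\preceq a^{-1}I$ gives
$$\begin{aligned}-\zeta^\top(\nabla_\xi^2\log q)\zeta&\le\sum_{i,j}\Big\{a^{-1}\big(\zeta_j^\top\varphi(x_{ij})\big)^2+\frac{(\zeta_j^\top\varphi'(x_{ij}))^2}{t_j'(x_{ij})^2}\Big\}+n^{1/2+o(1)}|\zeta|^2\\&\le(1+2\delta)\,n|\zeta|^2 .\end{aligned}$$
Since $\|B\|^2\le1/((1-\delta)L)$, we obtain
$$A\preceq\Big\{\frac{(1-\beta)^2}\epsilon+(1+4\delta)\frac{\beta^2}\ell\Big\}I\preceq\mu I,\qquad \mu:=\frac{1+4\delta}{\epsilon+\ell}.$$

Only the $V_j$ contribute to higher derivatives of $g$. Each $V_j$ has $M+1=n^{o(1)}$ variables, and its third and fourth derivatives are at most $n^{1+o(1)}$. Let $B_j$ be the $j$-th row block of $B$. Then
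$$\nabla\Delta g=\beta^3B^\top\big(\nabla^3V_j[B_jB_j^\top]\big)_{j\le p},\qquad \Delta^2g=\beta^4\sum_j\nabla^4V_j[B_jB_j^\top,B_jB_j^\top].$$
Using $\beta\le\min(1,\ell\mu)$, we find
$$|\nabla\Delta g|^2\le\beta^6n^{3+o(1)}\le\mu^3n^{o(1)},\qquad|\Delta^2g|\le\beta^4n^{2+o(1)}\le\mu^2n^{o(1)}.$$
The first identity in (6) gives $\mathbb E|\nabla g|^2\le2n\mu$. By Cauchy–Schwarz, the last two terms of the second identity are at most $n^{1/2+o(1)}\mu^2$. Applying the first identity once more,
$$\mathbb EF^2\le\mathbb E\big[1_{\mathcal E}(4\mu\operatorname{tr}A-2|A|^2)\big]+o(n\mu^2)\le(2+o(1))\,n\mu^2,$$
because $4\mu x-2x^2\le2\mu^2$ for each eigenvalue $x$ of $A$. The family $\mathbb P_\epsilon$ does not depend on $\delta$, so part 1 follows.

**Stage D: consequences.** On $[n^{-k},a]$, part 2 follows from $\mathrm{TV}\le\frac12\int\sqrt I$.

Near zero, repeat Stage A with $\beta=1$ on $\mathcal G$. There $F$ contains no negative power of $\epsilon$, so $\int_{\mathcal G}|\partial_\epsilon\varrho|\,dX\le n^{C_1}$ for all $\epsilon\in(0,a]$. Take $k>C_1$. By Lemma 3, $\mathrm{TV}(\mathbb P_\epsilon,\mathbb P_{\epsilon'})=o(1)$ uniformly for $\epsilon,\epsilon'\in(0,n^{-k}]$. The endpoint $\epsilon=0$ follows from lower semicontinuity of total variation under weak convergence.

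For part 3, place a squared-cosine prior on the right half of $J_n$. Its Fisher information is $I_{\rm prior}=O(\sqrt n/(\epsilon_n+\ell)^2)$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $\epsilon$ below by $(\sup I+I_{\rm prior})^{-1}$, and part 1 applies. By (1), the difference $\lambda_\epsilon-\epsilon$ is negligible. ∎

**Corollary (Limit to relaxing (A2)).** *Assume (B1). Consider all nonparanormal laws with latent spectrum in $[\sigma_n,2]$, where $\sigma_n>0$.*

- *If $\sigma_n=O(n^{-3/2}L)$, no estimator of $\lambda_{\min}(\Sigma)$ is uniformly ratio-consistent.*
- *If $\sigma_n=o(n^{-3/2}L)$, then for every fixed $N>1$, every estimator misses $\lambda_{\min}(\Sigma)$ by a factor exceeding $N$ with worst-case probability at least $\frac12-o(1)$.*

*Both statements also hold for the condition number.*

*Proof.* Take the equicorrelation path and $\epsilon=2\sigma_n$. In the first case, choose $\epsilon'=(1+c)\epsilon$ with $c>0$ so small that the total variation distance is eventually below $1/2$. In the second, choose $\epsilon'=2N^2\epsilon$, for which it tends to zero. The two-point argument gives both claims. The largest eigenvalue tends to one, so they extend to the condition number. ∎

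### 3.3 Theorem 2: exact risk and exact power

**Theorem 2.** *Assume (B1)–(B3), and let $\hat\lambda$ be the estimator (3).*

1. *$\mathbb E_{\Sigma_0}[v^\top\widehat S_nv]\sim\ell$. Uniformly in $\epsilon\in[0,a]$ and in the margins,*
$$\mathbb E(\hat\lambda-\lambda_\epsilon)^2\le(2+o(1))\,\frac{(\epsilon+\ell)^2}n .$$
*Thus the normalized minimax risk in Theorem 1(3) converges to one.*
2. *Let $\Delta_n=\sqrt2\,n^{-3/2}\log\log n$, and fix $h>0$ and $\alpha\in(0,1)$. Consider tests of $\Sigma_0$ against $\Sigma_{h\Delta_n}$ that have asymptotic level $\alpha$ uniformly in the margins. Their largest limiting worst-case power is $\Phi(h-z_\alpha)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. It is attained by rejecting when $\hat\lambda>z_\alpha\Delta_n$.*

In particular, the uncorrected value $v^\top\widehat S_nv$ is ratio-consistent exactly when $\lambda\gg\ell$. Centering extends this range by a factor $\sqrt n$, and no procedure extends it further.

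*Proof.* Let $Y$ now have $N(0,\Sigma_\epsilon)$ rows and columns $Y_j$. Let $D$ have columns $D_j=d(Y_j)$, and put $e=\Pi Yv+Dv$. Then $v^\top\widehat S_nv=\kappa^2|e|^2/n$.

**Stage A: the mean.** By Lemma 1, $e$ is centered with covariance $\omega_\epsilon\Pi$, where
$$\omega_\epsilon=v^\top\Sigma_\epsilon v+\nu+\frac1{n-1}\sum_{j\ne k}v_jv_k\,r_1(\Sigma_{\epsilon,jk}).$$
The off-diagonal entries lie in $[-\theta,\theta]$ with $\theta=1-a/2$. On this interval, $|r_1(\rho)|\le|\rho|\,r_1(\theta)/\theta=o(L)|\rho|$ and $|r_1'(\rho)|\le CL$. The first bound and (B3) give $\omega_\epsilon\sim\epsilon+\ell$. The second bound and (1) give $\omega_\epsilon-\omega_0=\epsilon+O(\epsilon\ell)$. Hence $\mathbb E\hat\lambda=\lambda_\epsilon+O(\epsilon\log n/n)$.

**Stage B: the variance.** We have
$$\operatorname{Var}|e|^2=2(n-1)\omega_\epsilon^2+\mathcal K(e,e,e,e).$$
Put $\Lambda=n(\epsilon+\ell)$. It suffices to show that $\mathcal K(e,e,e,e)\le o(\Lambda^2/n)$.

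Expand by multilinearity, and group the terms by the number $k$ of arguments equal to $\Pi Yv$. The other arguments have the form $v_jD_j$. Let $J$ be the set of their labels and $\Sigma_J$ the corresponding submatrix of $\Sigma_\epsilon$. By (B3) and (1), the sum of $\mathcal T(\Sigma_J)$ over all choices of labels is at most $Cp$. The term with $k=4$ is a Gaussian cumulant and vanishes.

For $1\le k\le3$, write $Yv=\sum_{j\in J}\beta_jY_j+U$, with $U$ independent of $(Y_j)_{j\in J}$. By (1), $|\beta_j|\le C\epsilon/\sqrt p$. Every cumulant containing $\Pi U$ vanishes by independence. Lemma 2 bounds the total contribution by
$$\frac Cp(\epsilon\sqrt n)^kL^{(4-k)/2}\le\frac{C\Lambda^2\sqrt\ell}n .$$
Here we used $\epsilon\sqrt n\le\sqrt\Lambda$, $L\le\Lambda$ and $\epsilon\sqrt{nL}\le\Lambda\sqrt\ell$.

Now consider the terms with no Gaussian argument. Those in which some label occurs exactly once contribute $o(L^2/p)$, by the second claim of Lemma 2. The others carry nonnegative weights $v_j^2v_l^2$. By the definition of $\mathcal K$, Mehler's formula and Lemma 1,
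$$\begin{aligned}\mathcal K(D_j,D_j,D_l,D_l)&\le\operatorname{Cov}(|D_j|^2,|D_l|^2)\le CL\,|\Sigma_{\epsilon,jl}|&&\text{for all }j,l,\\ \mathcal K(D_j,D_l,D_j,D_l)&\le r_2(\Sigma_{\epsilon,jl})-r_2(0)\le o(L^2)\,|\Sigma_{\epsilon,jl}|&&\text{for }j\ne l.\end{aligned}$$
The order $(j,l,l,j)$ gives the same value as $(j,l,j,l)$. These terms therefore also contribute at most $o(L^2/p)$. This proves part 1.

**Stage C: the limit experiment.** Put $T=\hat\lambda/\Delta_n$. For $t\in[0,h]$, let $\mathbb E_t$ denote expectation under $\mathbb P_{t\Delta_n}$, and let $s_t$ be the score for $t$. Uniformly for $t\in[1/n,h]$, we have shown that
$$\mathbb E_tT=t+o(1),\qquad\mathbb E_t(T-t)^2\le1+o(1),\qquad\mathbb E_ts_t^2\le1+o(1).$$
Since $\mathbb E_t[s_t(T-t)]=\partial_t\mathbb E_tT$, it follows that
$$\int_{1/n}^h\mathbb E_t\{s_t-(T-t)\}^2dt\to0 .$$
Together with Theorem 1(2), this gives, uniformly over statistics $|\psi|\le1$,
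$$\mathbb E_t\psi-\mathbb E_0\psi=\int_0^t\mathbb E_r[(T-r)\psi]\,dr+o(1).$$

Let $\psi_n$ be any sequence of tests. The laws of $(T,\psi_n)$ are tight and asymptotically equicontinuous in $t$. Along a subsequence they converge, for every $t$, to probability measures $\pi_t$ satisfying $\pi_t=\pi_0+\int_0^t(T-r)\pi_r\,dr$. On each set $\{|T|\le N\}$ this linear equation has a bounded coefficient, so its unique solution is
$$\pi_t=e^{tT-t^2/2}\pi_0 .$$
Each $\pi_t$ has mass one. Uniqueness of Laplace transforms then shows that $T\sim N(t,1)$ under $\pi_t$. This gives the level and power of the proposed test, whose law does not depend on the margins.

If $\psi_n$ has asymptotic level $\alpha$, the Neyman–Pearson lemma bounds its limiting power under the mixture by $\Phi(h-z_\alpha)$. Its worst-case power is no larger. ∎

### 3.4 Theorem 3: an unknown eigenvector

Let $\mathcal S(\lambda_*)$ be the class of correlation matrices with $|\Sigma_{jk}|\le C_0/p$ for $j\neq k$, with smallest eigenvalue $\lambda\le\lambda_*$, and with all other eigenvalues within $C_0p^{-1/4}$ of one. This is the identity-bulk spiked model with the spike pointing downward.

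**Theorem 3.** *Assume (B1) with $\gamma<1$. There is $\lambda_*=\lambda_*(\gamma)>0$ such that the estimator (4) satisfies*
$$\tilde\lambda-\lambda=O_{\mathbb P}\Big(\frac{\lambda+\ell}{\sqrt n}\Big)$$
*uniformly over $\mathcal S(\lambda_*)$ and all margins. No estimator satisfies this uniformly with $o_{\mathbb P}$ in place of $O_{\mathbb P}$.*

*Proof.* The class contains the equicorrelation path for $\epsilon\le\lambda_*$, so the last claim follows from Theorem 1(2). For the first, let $v$ be the bottom unit eigenvector of $\Sigma$ and put $\bar Q=\lambda+\ell$.

**Stage A: the pilot.** On the first subsample, write $Z=\widehat Z/\kappa=\Pi Y+D$. Lemma 1 gives $r_2(\rho)\le CL^2(1/n+\rho^2)$. Hence
$$\mathbb E\|D\|^4\le\mathbb E|D^\top D|^2=\sum_{j,k}r_2(\Sigma_{jk})\le CnL^2 ,$$
so $\|D\|=o_{\mathbb P}(\sqrt n)$.

The aspect ratio of this subsample tends to $2\gamma/(1+\gamma)<1$. With probability tending to one, the least singular value of $\Pi Y$ on $v^\perp$ is therefore at least $c_\gamma\sqrt n$ (Davidson and Szarek, 2001). The same follows for $Z$, with a smaller constant.

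Write $w=cv+t$ with $t\perp v$. Since $|Zw|\le|Zv|$, we have $|Zt|\le2|Zv|$. By Lemma 4, $|Zv|^2\le2n\bar Q$ with probability tending to one. Thus $|t|^2\le C_\gamma\bar Q$. Choose $\lambda_*\le\min\{1/2,1/(4C_\gamma)\}$. Then $c^2\ge1/2$ and $Q(w)\le C\bar Q$. We condition on such a $w$.

**Stage B: removing the pilot error.** By Lemma 4 and the assumption on the bulk,
$$w_s=(1-\lambda)c\,v+t'+\eta_s,\qquad|t'|^2\le C\bar Q/\sqrt n .$$
Here $t'$ is nonrandom, and $\eta_1,\eta_2$ are independent and centered, with covariances $\preceq(C\bar Q/n)I$. In particular, $w_1^\top w_2\ge1/8-o_{\mathbb P}(1)$ and $Q(w_s)=O_{\mathbb P}(\bar Q)$.

Since $(\Sigma-\lambda I)v=0$,
$$(\tilde\lambda-\lambda)\,w_1^\top w_2=w_1^\top(S_3^\circ-\Sigma)w_2+(t'+\eta_1)^\top(\Sigma-\lambda I)(t'+\eta_2).$$
The first term is $O_{\mathbb P}(\bar Q/\sqrt n)$ by Lemma 4, applied conditionally on $w_1,w_2$. The second has mean $O(|t'|^2)$ and variance at most $C|t'|^2\bar Q/n+Cp\bar Q^2/n^2$. It too is $O_{\mathbb P}(\bar Q/\sqrt n)$. ∎

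### 3.5 Deferred proofs

#### 3.5.1 Proof of Lemma 3

Condition on $\xi$. Then $x_{ij}=f_j(z_{ij})$, where the rows $z_i$ are independent $N(0,\Sigma_\epsilon)$ vectors, $0<f_j'\le2$, and $|f_j(t)-t|\le n^{-1/5}(1+|t|)$. Since $K=n^{o(1)}$, the relations (2) also hold under the law of $x_{ij}$, uniformly in $j$ and $\xi$. The second condition defining $\mathcal G$ follows from Hoeffding's inequality, applied entrywise. It remains to prove the first.

**Stage A: centering.** Delete the columns of $\Psi$ with $m=0$, and write the rest as $W+\mathbf 1\bar\psi^\top$, where $\mathbb EW=0$. By (2), $|\bar\psi|\to0$. The deleted columns contribute $a\mathbf 1\mathbf 1^\top$ to $\Psi\Psi^\top$. By Cauchy–Schwarz,
$$|W^\top\alpha|^2\le(1+|\bar\psi|^2/a)\,|\Psi^\top\alpha|^2\qquad\text{for all }\alpha .$$
So it suffices to show that $WW^\top\succeq(1-o(1))LI$ w.o.p.

The rows $W_i$ are independent. The $j$-th block of $W_i$ is $v_jG_j(z_{ij})$, where $G_j$ is centered, has covariance $\preceq2I$, and is bounded by $2K$ and $2K$-Lipschitz. By (F2) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$,
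$$\mathbb Ee^{\langle W_i,w\rangle}\le e^{C|w|^2/n}\quad\text{whenever all blocks of }w\text{ satisfy }|w_j|\le n^{1/3}.\tag{7}$$
In particular, $\operatorname{Cov}(W_i)\preceq CI/n$.

Moreover, $W$ is a $CK/\sqrt n$-Lipschitz function of a standard Gaussian matrix. Every 1-Lipschitz function $\Theta$ of $W$ thus satisfies
$$\mathbb P(|\Theta-\mathbb E\Theta|>1)\le\exp(-n^{1-o(1)}),\tag{8}$$
and has variance $o(1)$. With (2), this gives $|W_i|^2=(1+o(1))L$ for all $i$, w.o.p.

**Stage B: a fixed subspace.** Let $P_E$ be the projection onto a fixed subspace $E$ of dimension at most $n$. We claim that $\|WP_E\|\le C$ w.o.p., uniformly in $E$.

It suffices to bound $\alpha^\top Ww$ over $1/4$-nets of the unit spheres of $\mathbb R^n$ and $E$, which give at most $81^n$ pairs. Let $\alpha''$ keep the coordinates of $\alpha$ that exceed $n^{-1/3}$ in absolute value. Let $w''$ keep the blocks of $w$ whose norm exceeds $n^{-1/3}$. With $\alpha'=\alpha-\alpha''$ and $w'=w-w''$,
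$$\alpha^\top Ww\le\alpha'^\top Ww'+|Ww''|+|P_EW^\top\alpha''| .$$
By (7), $\mathbb E\exp(n\,\alpha'^\top Ww')\le e^{Cn}$. A union bound makes the first term at most $C+5$ for all pairs, w.o.p.

For fixed unit vectors $w$ and $\alpha$, the covariance bound gives $\mathbb E|Ww|^2\le C$ and $\mathbb E|P_EW^\top\alpha|^2\le C$. The vectors $w''$ and $\alpha''$ have at most $n^{2/3}$ nonzero blocks or coordinates. Taking a $1/2$-net for each possible support gives $\exp(n^{2/3+o(1)})$ points in total. Hence (8) bounds the last two terms by a constant, w.o.p.

**Stage C: decoupling.** We use the standard decoupling of a Gram matrix (see Vershynin, 2012). For a set $S$ of row indices, let $W_S$ be $W$ with the other rows set to zero. The off-diagonal part of $WW^\top$ is
$$O=4\,\mathbb E_S\big[W_SW_{S^c}^\top\big],$$
where $S$ is a uniformly random subset.

For fixed $S$, condition on $W_{S^c}$ and apply Stage B to its row span. This gives $\|W_SW_{S^c}^\top\|\le C\|W\|$ w.o.p. By Markov's inequality, w.o.p. this bound fails for at most a fraction $n^{-2}$ of the sets $S$. Since $\|W\|^2\le4nK^2$ always, we obtain $\|O\|\le C\|W\|+1$.

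It follows that $\|W\|^2\le2L+C\|W\|+1$, and so $\|O\|\le C\sqrt L$. Therefore $WW^\top\succeq(1-o(1))LI$. ∎

#### 3.5.2 Proof of Lemma 4

The matrix $\mathbb ES^\circ-\Sigma$ has zero diagonal. Its other entries are $r_1(\Sigma_{jk})/(n-1)$, which is at most $\nu|\Sigma_{jk}|^3$ in absolute value. This proves the first claim.

For the second, take $|x|=|w|=1$. Put $\sigma_x^2=x^\top\Sigma x$ and $c=\Sigma x$. Then $|c|^2\le C\sigma_x^2$ and $|x_j|\le|c_j|+C_0/\sqrt p$, and likewise for $w$. Consequently
$$\|w\|_\infty^2\le C(\sigma_w^2+1/p),\qquad s:=\sum_jx_j^2w_j^2\le C(\sigma_x^2\sigma_w^2+1/p).\tag{9}$$
Up to an additive constant, $(n-1)x^\top S^\circ w$ equals
$$\langle\Pi Yx,\Pi Yw\rangle+\langle Yx,Dw\rangle+\langle Yw,Dx\rangle+\langle Dx,Dw\rangle .$$
We show that each term has variance at most $CnQ(x)Q(w)$. The first has variance at most $2n\sigma_x^2\sigma_w^2$.

For the second, expand $\mathbb E\langle Yx,Dw\rangle^2$ over pairs of columns. Regression of $Yx$ on $Y_j$ gives
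$$\mathbb E\langle Yx,D_j\rangle^2\le Cnc_j^2+CL\sigma_x^2 .$$
By (9), the diagonal pairs contribute at most $Cn\sigma_x^2Q(w)$.

For $j\ne k$, write $Yx=V+U$, where $V=\beta_jY_j+\beta_kY_k$ and $U$ is independent of $(Y_j,Y_k)$. Here $\beta_j^2+\beta_k^2\le C(c_j^2+c_k^2)$. The vector $U$ contributes at most $\sigma_x^2|r_1(\Sigma_{jk})|$. Each of the four terms of $\mathbb E\langle V,D_j\rangle\langle V,D_k\rangle$ pairs a function of $Y_j$ with a function of $Y_k$. In each term, at least one of the two functions is $d$, $\langle y,d\rangle$ or $d\,y^\top$. None of these has a Hermite component of degree zero or one, so Mehler's formula gives the bound $C(c_j^2+c_k^2)\,nL\,\Sigma_{jk}^2$. Summing against $|w_jw_k|$, the off-diagonal pairs contribute at most $CL\sigma_x^2$. The third term is symmetric to the second.

The variance of the last term is $O(n\nu^2)+\mathcal K(Dx,Dw,Dx,Dw)$. In Lemma 2, a quadruple with $r$ distinct labels has $\mathcal T\le Cp^{1-r}$. The total absolute weights are bounded as follows.

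| Label multiplicities | $1{+}1{+}1{+}1$ | $2{+}1{+}1$ | $2{+}2$ | $3{+}1$ | $4$ |
|---|---|---|---|---|---|
| Total weight | $p^2$ | $Cp$ | $C$ | $C\sqrt{sp}$ | $s$ |

The cumulant is therefore at most $CL^2(s+1/p)$. By (9), this is at most $CnQ(x)Q(w)$. ∎

## 4 Discussion and Conclusion

Under (B1)–(B3), unknown margins have the same effect on minimax inference about $\lambda$ as white measurement noise of variance $\log\log n/n$. They are free of charge exactly when $\lambda\gg\log\log n/n$. Below that level, $\lambda$ remains estimable in ratio, with reduced precision, as long as $\lambda\gg n^{-3/2}\log\log n$. At smaller orders it cannot be told from zero. These statements are asymptotic, and $\log\log n$ grows very slowly. In finite samples one should use the exact centering constants in Section 2.3 rather than $\ell$.

Two questions remain open. Theorem 3 gives a rate but no constant, and (B3) is needed only in our upper bound.

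**Conjecture 1 (Cost of an unknown eigenvector).** In the setting of Theorem 3, with $\lambda\to0$, the local minimax mean squared error is $(2+o(1))(\lambda+\ell)^2/\{(1-\gamma)n\}$.

**Conjecture 2 (General bulk).** Theorem 2 holds under (B1)–(B2) alone.
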